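# The PoseSketch for Almost Relative Error Kernel Distance under Rigid Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GaussianSketch of Phillips and Tai preserves the Gaussian kernel distance between point sets up to relative error and an additive term $\alpha$, at a cost polylogarithmic in $1/\alpha$. We ask whether this remains possible for shapes given in unknown positions, so that the distance is minimized over rigid motions. We answer this in fixed dimension. Let $R$ be the domain radius and $s=R+\log(1/\alpha)$. In time $s^{O(1)}$ per point, each shape can be moved obliviously into one pose that preserves the minimized distance within a factor $O(\sqrt{\log s})$. Giving the query shape $(s/\varepsilon)^{O(1)}$ poses improves this to $1+\varepsilon$. A $c$-approximate comparison of two shapes takes $O(1+\log s/c^2)$ bits. For $d\ge2$ and $R\le1/\alpha$ we prove matching lower bounds in $s$. On a bounded domain the optimal distortion is therefore $\Theta(\sqrt{\log\log(1/\alpha)})$, and the additive term cannot be removed.

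**Keywords:** Kernel Distance, Shape Matching, Sketching

## 1 Introduction

Kernel methods turn geometric objects into vectors. The Gaussian kernel $K(x,y)=\exp(-\|x-y\|^2)$ on $\mathbb R^d$ has a feature map $\phi$ into a Hilbert space with $\langle\phi(x),\phi(y)\rangle=K(x,y)$. A point set $P$ is represented by its mean $\Phi(P)=\frac1{|P|}\sum_{x\in P}\phi(x)$. With $\kappa(P,Q)=\langle\Phi(P),\Phi(Q)\rangle$, the kernel distance is
$$D_K(P,Q)=\|\Phi(P)-\Phi(Q)\|=\sqrt{\kappa(P,P)+\kappa(Q,Q)-2\kappa(P,Q)}.$$

Phillips and Tai [17] sketch this distance with *almost relative error*: a factor $1+\varepsilon$, plus an additive $\alpha$ that enters the running time only through $\log(1/\alpha)$. One of their applications is nearest neighbor search among low-dimensional shapes, where the kernel distance is attractive because it needs no matching between points.

It does, however, need a common coordinate system. A shape and its rotated copy are usually far apart.

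**The aligned kernel distance.** Let $\mathcal M$ be the group of rigid motions $x\mapsto Ox+b$. Reflections may be allowed or forbidden; our proofs cover both conventions. We call $gP$, for $g\in\mathcal M$, a *pose* of $P$, and define
$$\bar D_K(P,Q)=\inf_{g\in\mathcal M}D_K(P,gQ).$$
Does $\bar D_K$ have an oblivious sketch with almost relative error?

The two obvious approaches fail. Sketching every pose on a grid of motions needs $(1/\alpha)^{\Omega(1)}$ poses, which loses the logarithmic dependence. Normalizing by centroid and principal axes is unstable for nearly symmetric shapes.

**Our Results.** Fix $d$; all hidden constants depend only on $d$. Consider point sets in $\Lambda_R=\{x:\|x\|\le R\}$, with $R\ge1$, $\alpha\le1/2$ and
$$s=R+\log_2(1/\alpha).$$
We measure the additive error on the distance, whereas [17] uses its square. This changes $s$ by at most a factor of two. As in [17], guarantees hold for each pair of inputs with probability $9/10$.

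The PoseSketch uses a shared random seed to choose a pose $\pi(P)$ in time $|P|\,s^{O(1)}$, such that
$$\bar D_K(P,Q)\le D_K(\pi(P),\pi(Q))\le O(\sqrt{\log s})\,\bar D_K(P,Q)+\alpha$$
(Theorem 7). It can also list $(s/\varepsilon)^{O(1)}$ poses of $Q$, one of which is within $(1+\varepsilon)\bar D_K(P,Q)+\alpha$ of $\pi(P)$ (Theorem 8).

We then determine how many bits a comparison takes. For $c\ge2$ and $r\ge\alpha$, a single message of $O(1+\log s/c^2)$ bits distinguishes $\bar D_K\le r$ from $\bar D_K>cr$ (Theorem 9). For $d\ge2$ and $R\le1/\alpha$, every protocol needs $\Omega(\log s/c^2)-O(1)$ bits at some such $r$ (Theorem 10). Hence the factor $\sqrt{\log s}$ is optimal, and constant distortion requires lists of size $s^{\Omega(1)}$ (Corollary 11).

The main difficulty is that a shape has polynomially many distinguishable poses in $1/\alpha$, and may be nearly symmetric at many different scales. We show that its poses are nevertheless covered by $s^{O(1)}$ almost flat boxes. The same boxes give the dimension reduction, the fast algorithm, and half of the lower bound.

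**Implications.** Near neighbor search among shapes in unknown poses is possible with the Euclidean exponent, at an overhead polynomial in $R$, $1/\varepsilon$ and the logarithm of the inverse search radius (Section 5). In the other direction, the additive term is unavoidable here. Without alignment, $\Phi$ is an exact embedding and $\alpha$ only affects computation. With alignment, no Euclidean sketch has constant distortion as $\alpha\to0$, even in the unit disk.

### 1.1 Comparison to Other Work on Kernels and Alignment

**Minimizing the kernel distance.** Joshi, Kommaraju, Phillips and Venkatasubramanian [12] minimize the kernel distance over rigid motions for one given pair. Their error is additive and their time is polynomial in its inverse. Their nearest neighbor structure, like that of [17], is for the unaligned distance. We know of no earlier oblivious sketch with a worst-case relative guarantee for $\bar D_K$.

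**Invariant embeddings.** Shafieasl and Phillips [18] give a rotation-invariant sketch for planar star shapes. It is injective, up to stated symmetries, under general position assumptions. It is bi-Lipschitz under closeness and conditioning assumptions.

Max filtering [6] and related maps embed orbit spaces for all pairs at once, which is a stronger kind of guarantee than ours. The general quantitative bound surveyed in [4] is for finite groups and is polynomial in the group order. Dym, Lawrence and Siegel [10] show that continuous deterministic canonicalization of point clouds is impossible in general.

**Techniques.** We use the Taylor features of [8, 17], correlated sampling [11, 14], and the overlap bound for Euclidean balls used in [7]. Our boxes are in the spirit of Nagel, Stein and Wainger [16], and Lemma 5 resembles random projection results for manifolds [3]. The protocol in Theorem 9 adapts the compression scheme of Braverman and Rao [5]. The lower bound realizes, among shapes, a flat torus with no short dual vectors, an idea of Khot and Naor [13]. It then applies a Fourier argument in the style of Andoni and Krauthgamer [1].

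## 2 The PoseSketch and its Properties

For the upper bounds we may increase $s$. So in the proofs of Sections 2 and 3, $s$ is a sufficiently large integer, $\alpha=2^{-s}$, and a *shape* is a finite subset of $\Lambda_s$. Set
$$T=s^5,\qquad S=s^{11},\qquad \beta=2^{-s^2}.$$
Let $\mathcal M_t$ be the set of motions with $\|b\|\le t$. The norm of a signed combination of vectors $\phi(x)$ is unchanged when one motion is applied to all the points.

Running times are for a real RAM with elementary functions, constant-size eigendecompositions, and uniform and Gaussian random numbers.

**The Taylor features.** We take $\phi$ to have coordinates
$$\phi_\nu(x)=e^{-\|x\|^2}\sqrt{2^{|\nu|}/\nu!}\;x^\nu,\qquad \nu\in\mathbb Z_{\ge0}^d.$$
Let $z(x)\in\mathbb R^D$ consist of the coordinates with $|\nu|<S$, so $S\le D\le S^d$. Let $z(P)$ be the mean of $z$ over $P$. Always $\|z(P)-z(Q)\|\le D_K(P,Q)$.

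An *infinitesimal motion* is a pair $X=(W,v)$ with $W$ skew-symmetric and $v\in\mathbb R^d$. These form a Euclidean space of dimension $k=d(d+1)/2$, with $|X|^2=\|W\|_F^2+\|v\|^2$. The motion $e^{tX}$ is the time-$t$ flow of $\dot x=Wx+v$.

**Lemma 1.** *There are a number $B=O(S)$, $B\ge1$, and a linear map $X\mapsto\tilde X$ into skew-symmetric $D\times D$ matrices with $\|\tilde X\|\le B|X|$, such that for $x\in\Lambda_{4T}$ and $|X|\le1$,*
$$\|\phi(x)-z(x)\|\le2^{-S},\qquad \|z(e^Xx)-e^{\tilde X}z(x)\|\le B2^{-S}.$$

*Proof.* The squared norm of $\phi(x)-z(x)$ is the probability that a Poisson variable of mean $2\|x\|^2$ is at least $S$. On $\Lambda_{4T+1}$ this is at most $(2e\|x\|^2/S)^S\le4^{-S}$.

Differentiating, for distinct coordinates $a$ and $b$, gives
$$\partial_a\phi_\nu=\sqrt{2\nu_a}\,\phi_{\nu-e_a}-\sqrt{2(\nu_a+1)}\,\phi_{\nu+e_a},$$
$$(x_a\partial_b-x_b\partial_a)\phi_\nu=\sqrt{\nu_b(\nu_a+1)}\,\phi_{\nu+e_a-e_b}-\sqrt{\nu_a(\nu_b+1)}\,\phi_{\nu-e_a+e_b}.$$
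Thus $\frac{d}{dt}\phi(e^{tX}x)=M_X\phi(e^{tX}x)$ for an infinite skew-symmetric matrix $M_X$ that is linear in $X$. It has $O(1)$ entries per row and column. The entries in rows with $|\nu|<S$ are $O(S|X|)$, so these rows form an operator of norm at most $B|X|$.

Let $\tilde X$ be the leading $D\times D$ block. For $0\le t\le1$ the point $e^{tX}x$ stays in $\Lambda_{4T+1}$. Hence $\frac d{dt}z(e^{tX}x)$ differs from $\tilde Xz(e^{tX}x)$ by at most $B2^{-S}$. Since $e^{t\tilde X}$ is orthogonal, integration gives the second bound. ∎

Each estimate below uses Lemma 1 a bounded number of times, and we bound the total error by $\beta$.

**Charts and grids.** Define
$$J=2s,\qquad r_j=2\sqrt D\,2^{-j},\qquad \eta=\frac1{s^4D},\qquad\delta=\frac{\eta}{2kB}.$$
For large $s$ we have $r_J\le\alpha/s$ and $\beta\le\eta r_J/s$.

Given a shape $P$, take a singular value decomposition of the map $X\mapsto\tilde Xz(P)$. It gives an orthonormal basis $X_1,\dots,X_k$ for which the vectors $\tilde X_iz(P)$ are orthogonal, with lengths $B\ge\sigma_1\ge\dots\ge\sigma_k\ge0$. For $t\in I=[-\delta,\delta]^k$ put
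$$\gamma_P(t)=e^{t_1X_1}e^{t_2X_2}\cdots e^{t_kX_k},\qquad\|t\|_P^2=\sum_i\sigma_i^2t_i^2.$$
The order of the factors matters: the motions that change $P$ least act first.

By the inverse function theorem, uniformly over orthonormal bases, $\gamma_P$ is injective on $I$ with Jacobian $\Theta(1)$ relative to Haar measure. Its image contains every $e^X$ with $|X|\le\delta/2$.

For $0\le j\le J$, cut $I$ into congruent *level-$j$ boxes* as follows. Halve the $i$th side the least number of times that makes $\sigma_i\cdot(\text{side length})\le\eta r_j/k$. Level $0$ has one box, and each box has at most $2^k$ children.

For a list $H$ of motions, the *grid* $\mathcal G_j(P,H)$ lists the motions $h\gamma_P(t)$, where $h\in H$ and $t$ is the center of a level-$j$ box. Its entries inherit parents and children from the boxes.

Fix a net $H^*\subset\mathcal M_{3T}$ of size $s^{O(1)}$ such that every $g\in\mathcal M_{3T}$ equals $he^X$ with $h\in H^*$ and $|X|\le\delta/2$.

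**The PoseSketch.** Let $m=C\log s$ be an integer, for a large constant $C$. Let $\mathcal U$ be normalized Haar measure on $\mathcal M_T$. The shared seed consists of:

- an $m\times D$ matrix $A$ with independent $N(0,1/m)$ entries;
- a list $H$ of $\lceil s^8T^d\delta^{-k}\rceil$ independent samples from $\mathcal U$;
- independent pairs $(w_{j,i},u_{j,i})$, with $w_{j,i}$ uniform in the ball of radius $\frac32r_j$ in $\mathbb R^m$ and $u_{j,i}$ uniform in $[0,1]$.

Write $f_P(g)=Az(gP)$. Starting from $y_0=0$, do the following for $j=0,\dots,J$.

1. Let $W_j$ list the $g\in\mathcal G_j(P,H)$ with $\|f_P(g)-y_j\|\le r_j$. If it is empty, abort.
2. If $j=J$, output $\pi(P)=gP$ for the first $g\in W_J$.
3. Otherwise find the first $i$ for which $u_{j,i}$ is at most the fraction of $g\in W_j$ satisfying $\|f_P(g)-y_j-w_{j,i}\|\le r_{j+1}$. Set $y_{j+1}=y_j+w_{j,i}$.

On aborting, output $P$ itself. The grids are never built in full; the proof of Theorem 7 shows how to find $W_j$.

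### 2.1 Covering Bounds for the PoseSketch

**Lemma 2.** *For every shape $P$, motion $h$ and $t,t'\in I$,*
$$\tfrac12\|t-t'\|_P-\beta\le D_K\big(h\gamma_P(t)P,\,h\gamma_P(t')P\big)\le\tfrac32\|t-t'\|_P+\beta.$$

*Proof.* By invariance we may drop $h$. Let $u=z(P)$ and $\psi(t)=e^{t_1\tilde X_1}\cdots e^{t_k\tilde X_k}u$. By Lemma 1, the distance in question is within $\beta$ of $\|\psi(t)-\psi(t')\|$.

We have $\partial_i\psi=E_i\tilde X_iu_i$, where
$$E_i=e^{t_1\tilde X_1}\cdots e^{t_i\tilde X_i},\qquad u_i=e^{t_{i+1}\tilde X_{i+1}}\cdots e^{t_k\tilde X_k}u.$$
All the exponentials are orthogonal matrices. Telescoping gives $\|E_i-\mathrm{Id}\|\le k\delta B$, and
$$\|u_i-u\|\le\sum_{l>i}\|e^{t_l\tilde X_l}u-u\|\le\delta\sum_{l>i}\sigma_l\le k\delta\sigma_i.$$
The last step uses the ordering of the $\sigma_i$. Therefore
$$\|\partial_i\psi-\tilde X_iu\|\le B\|u_i-u\|+\|E_i-\mathrm{Id}\|\sigma_i\le\eta\sigma_i.$$
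Integrating along the segment from $t'$ to $t$ shows that $\psi(t)-\psi(t')$ is within $\eta\sqrt k\,\|t-t'\|_P$ of $\sum_i(t_i-t_i')\tilde X_iu$. The latter vector has norm $\|t-t'\|_P$. ∎

**Lemma 3.** *Let $P$ be a shape, $H$ any list of motions, and $0\le j\le J$.*

*(a) If $t$ lies in the level-$j$ box with center $t_0$, then $D_K(h\gamma_P(t)P,h\gamma_P(t_0)P)\le\eta r_j$ for every $h$.*

*(b) Any ball of radius $50r_j$ contains $\Phi(gP)$ for at most $|H|\,s^{O(1)}$ entries $g$ of $\mathcal G_j(P,H)$.*

*(c) For each $g\in\mathcal M_{3T}$, some $g'\in\mathcal G_j(P,H^*)$ has $D_K(gP,g'P)\le\eta r_j$.*

*Proof.* Part (a) follows from Lemma 2 and $\|t-t_0\|_P\le\eta r_j/2$. Part (c) follows from (a) and the choice of $H^*$.

For (b), fix $h\in H$. By Lemma 2, any two centers counted have $\|t-t'\|_P\le201r_j$. If the $i$th side was never halved, all centers share their $i$th coordinate. Otherwise $\sigma_i$ times its length exceeds $\eta r_j/(2k)$. So each coordinate takes at most $402k/\eta+1$ values. ∎

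**Lemma 4.** *For shapes $P,Q$, some $g^*\in\mathcal M_{4s}$ has $D_K(P,g^*Q)\le\bar D_K(P,Q)+\beta$.*

*Proof.* If $g\notin\mathcal M_{4s}$, then $P$ and $gQ$ are more than $2s$ apart. Since $\kappa(P,Q)\ge0$,
$$D_K^2(P,gQ)\ge\kappa(P,P)+\kappa(Q,Q)-2e^{-4s^2}\ge D_K^2(P,Q)-\beta^2.$$
So a minimizer over the compact set $\mathcal M_{4s}$ works. ∎

### 2.2 Concentration Bounds for the PoseSketch

A direct union bound over an $\alpha$-net of poses would require $m=\Omega(\log(1/\alpha))$. The covering bounds reduce this exponentially.

**Lemma 5.** *Fix shapes $P,Q$. With probability at least $0.999$, we have $\|A\|\le2\sqrt D$, and all $g,g'\in\mathcal M_{1.5T}$ satisfy*
$$\tfrac12D_K(gP,g'Q)-r_J\le\|f_P(g)-f_Q(g')\|\le2D_K(gP,g'Q)+r_J.$$

*Proof.* Consider the vectors $v=z(hP)-z(hQ')$, where $h\in H^*$, $j\le J$, and $Q'$ is a pose of $Q$ given by $\mathcal G_j(Q,H^*)$ with $D_K(P,Q')\le2r_j$. By Lemma 3(b) there are $s^{O(1)}$ of them. The standard $\chi^2$ tail bound shows that, with the stated probability, $A$ preserves all their norms within a factor $1\pm\frac14$ and $\|A\|_F\le2\sqrt D$.

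Given $g,g'$, let $r=D_K(gP,g'Q)\le2$ and $w=z(gP)-z(g'Q)$. Take the largest $j\le J$ with $r\le r_j$, so that $r_j\le2r+r_J$. Lemma 3(c) gives a grid pose $Q'$ within $\eta r_j$ of $g^{-1}g'Q$. Then $D_K(P,Q')\le2r_j$.

Write $g=he^X$ with $h\in H^*$ and $|X|\le\delta/2$, and let $v$ be the corresponding vector. By invariance under $h$ and Lemma 1,
$$\begin{aligned}\|w-v\|&\le\eta r_j+\|\Phi(e^XP)-\Phi(e^XQ')-\Phi(P)+\Phi(Q')\|\\&\le\eta r_j+\|(e^{\tilde X}-\mathrm{Id})(z(P)-z(Q'))\|+\beta\le2\eta r_j.\end{aligned}$$
Also $|\,\|w\|-r\,|\le\beta$. Since $\eta\sqrt D\le s^{-4}$, we get $|\,\|Aw\|-r\,|\le r/4+r_j/100$, which implies the claim. ∎

Write $\mathrm{TV}$ for total variation distance. For uniform distributions on two balls of radius $r$ in $\mathbb R^m$, with centers at distance $\rho$,
$$\mathrm{TV}\le\sqrt m\,\rho/r.\tag{1}$$
Indeed, the difference of the balls has volume at most $\rho$ times that of an equatorial section, and the unit ball volumes satisfy $V_{m-1}/V_m\le\sqrt m$.

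Let $\mu_P$ be the law of $f_P(g)$ for $g\sim\mathcal U$. Let $\mu_{P,j}$ be its law when $g$ is uniform in $\mathcal G_j(P,H)$. Call two distributions *$\rho$-close* if they can be coupled to lie within distance $\rho$, except with probability $O(s^{-4})$.

**Lemma 6.** *Fix shapes $P,Q$ and let $\Delta=\bar D_K(P,Q)+r_J$. With probability at least $0.99$ over $A$ and $H$, all of the following hold.*

*(a) The conclusion of Lemma 5 holds for $(P,Q)$, $(P,P)$ and $(Q,Q)$.*

*(b) The distributions $\mu_P$ and $\mu_Q$ are $2\Delta$-close.*

*(c) For every $j\le J$, the distributions $\mu_{P,j}$ and $\mu_P$ are $2s^{-4}r_j$-close, and likewise for $Q$.*

*Proof.* Part (a) fails with probability at most $0.003$. Assume it holds.

Let $g\sim\mathcal U$ and fix $g_0\in\mathcal M_t$. Condition on the orthogonal part of $g$ and apply (1) in $\mathbb R^d$. This shows that the law of $gg_0$ is within total variation $\sqrt d\,t/T$ of $\mathcal U$. For (b), pair $f_P(g)$ with $f_Q(gg^*)$, where $g^*$ comes from Lemma 4. Their distance is at most $2(\bar D_K(P,Q)+\beta)+r_J\le2\Delta$.

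For (c), let $p_h$ be the Haar density of $h\gamma_P(t)$ for uniform $t\in I$. It is bounded by $O(\delta^{-k})$ and supported in $\mathcal M_{T+1}$, which has measure $O(T^d)$. By the previous paragraph, its mean $\bar p$ over $h\sim\mathcal U$ is within total variation $O(1/T)$ of $\mathcal U$. By independence and Cauchy–Schwarz,
$$\mathbf E\,\Big\|\frac1{|H|}\sum_{h\in H}p_h-\bar p\Big\|_1=O\Big(\sqrt{T^d\delta^{-k}/|H|}\Big)=O(s^{-4}).$$
Markov's inequality now gives the following with probability $0.999$: for uniform $h\in H$ and $t\in I$, the law of $h\gamma_P(t)$ is within total variation $O(s^{-4})$ of $\mathcal U$.

Rounding $t$ to the center of its box gives a uniform entry of $\mathcal G_j(P,H)$. By Lemma 3(a), this moves $f_P$ by at most $\|A\|\eta r_j\le2s^{-4}r_j$. The same argument applies to $Q$. ∎

## 3 Application to the Aligned Kernel Distance

Every pair of poses satisfies $D_K(gP,g'Q)\ge\bar D_K(P,Q)$, so only upper bounds need proof.

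**Theorem 7.** *The pose $\pi(P)$ can be computed in time $|P|\,s^{O(1)}$. For any $P,Q\subset\Lambda_R$, with probability at least $9/10$,*
$$D_K(\pi(P),\pi(Q))\le O(\sqrt{\log s})\,\bar D_K(P,Q)+\alpha.$$

*Proof.* Fix $A$ and $H$ satisfying Lemma 6. Denote the iterates for $P$ by $y_j$ and those for $Q$ by $y_j'$. We treat aborting as an extra absorbing state.

*One step.* Step 3 is rejection sampling. For $g\in W_j$, the ball of radius $r_{j+1}$ about $f_P(g)$ lies inside the ball of radius $\frac32r_j$ about $y_j$. So each trial succeeds with probability exactly $3^{-m}$. The resulting law $q_j^P(\cdot\mid y_j)$ is obtained by choosing $g\in W_j$ uniformly, and then a uniform point within $r_{j+1}$ of $f_P(g)$.

Suppose $y_j=y'_j$, and the two transition laws are at total variation distance $\xi$. The first trial accepted by either run is accepted by both with probability $(1-\xi)/(1+\xi)$. Hence the runs separate with probability at most $2\xi$.

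*The law of the iterates.* For a distribution $\mu$ on $\mathbb R^m$, let $\Gamma_j(\mu)$ be the law of
$$(x+r_jZ,\;x+r_{j+1}Z'),$$
where $x\sim\mu$ and $Z,Z'$ are independent and uniform in the unit ball. For $j=0$, replace the first coordinate by $0$.

Put $\Gamma_j^P=\Gamma_j(\mu_{P,j})$. Then $q_j^P$ is the conditional law of its second coordinate given the first. For $j=0$ this holds because $\|f_P(g)\|\le r_0$, so $W_0$ is the whole grid. Lemma 6 and (1) give
$$\mathrm{TV}\big(\Gamma_j^P,\Gamma_j(\mu_P)\big)\le s^{-3},\qquad \mathrm{TV}\big(\Gamma_j^P,\Gamma_j^Q\big)\le3s^{-3}+6\sqrt m\,\Delta/r_j.\tag{2}$$

The second marginal of $\Gamma_j(\mu_P)$ equals the first marginal of $\Gamma_{j+1}(\mu_P)$. By induction, the law of $y_j$ is within $2js^{-3}\le4s^{-2}$ of the first marginal of $\Gamma_j^P$. Under that marginal, $W_j$ is almost surely nonempty. Taking $j=J$ shows that a run aborts with probability at most $4s^{-2}$.

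*Agreement.* If $y$ is drawn from the first marginal of $\Gamma_j^P$, the triangle inequality gives
$$\mathbf E\,\mathrm{TV}\big(q_j^P(\cdot\mid y),q_j^Q(\cdot\mid y)\big)\le2\,\mathrm{TV}(\Gamma_j^P,\Gamma_j^Q).$$
Combining this with (2),
$$\Pr[y_j=y_j',\ y_{j+1}\ne y_{j+1}']\le O(s^{-2})+24\sqrt m\,\Delta/r_j.$$

Let $j^*$ be the largest index with $r_{j^*}\ge2400\sqrt m\,\Delta$. It exists because $\Delta\le3$ and $r_0\ge\sqrt S$. It is less than $J$ because $\Delta\ge r_J$. Summing over $j<j^*$ shows that $y_{j^*}=y'_{j^*}$ except with probability $0.01+O(1/s)$.

The output motion $g$ satisfies
$$\|f_P(g)-y_{j^*}\|\le r_J+\tfrac32\sum_{j^*\le j<J}r_j\le3r_{j^*},$$
and the same holds for $Q$. Lemma 5 now gives
$$D_K(\pi(P),\pi(Q))\le12r_{j^*}+2r_J=O(\sqrt m)\,\Delta.\tag{3}$$
Since $m=O(\log s)$ and $r_J\le\alpha/s$, this is the claimed bound.

*Running time.* Maintain the larger list $W_j^+$ of grid entries with $\|f_P(g)-y_j\|\le4r_j$. If $g\in W_{j+1}^+$, the image of its parent is within $2r_j+\frac32r_j+2s^{-4}r_j\le4r_j$ of $y_j$. So $W_{j+1}^+$ is found among the children of $W_j^+$.

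By Lemma 5 for $(P,P)$, the poses in $W_j^+$ are pairwise within $18r_j$. Lemma 3(b) then bounds $|W_j^+|$ by $s^{O(1)}$. Each evaluation of $f_P$ costs $|P|\,s^{O(1)}$.

To make the time bound unconditional, abort if a list exceeds this size or a step exceeds $s3^m=s^{O(1)}$ trials. This adds at most $2Je^{-s}$ to the failure probability. The total failure probability is $0.02+O(1/s)\le1/10$. ∎

**Using several poses for $(1+\varepsilon)$-relative error.** The remaining error is local, and can be searched at every scale.

**Theorem 8.** *For $0<\varepsilon<1$, run the PoseSketch with $s+1/\varepsilon$ in place of $s$. In time $|Q|(s/\varepsilon)^{O(1)}$ one can compute a list $\mathcal L(Q)$ of $(s/\varepsilon)^{O(1)}$ poses of $Q$. For any $P,Q\subset\Lambda_R$, with probability at least $9/10$,*
$$\min_{Q'\in\mathcal L(Q)}D_K(\pi(P),Q')\le(1+\varepsilon)\bar D_K(P,Q)+\alpha.$$

*Proof.* Rename the enlarged parameter $s$, so that $\varepsilon\ge1/s$. Let $V_j$ list the $g\in\mathcal G_j(Q,H^*)$ with $\|z(gQ)-z(\pi(Q))\|\le2r_j$. Let $\mathcal L(Q)$ contain the corresponding poses for all $j\le J$.

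By Lemma 3, $|V_j|\le s^{O(1)}$, and the parent of each entry of $V_{j+1}$ lies in $V_j$. So the lists can be computed from the top down.

Suppose (3) holds, and write $\pi(P)=gP$. With $g^*$ from Lemma 4, the pose $Q^*=gg^*Q$ is within $\bar D_K(P,Q)+\beta$ of $\pi(P)$. It is therefore at distance $\rho=O(\sqrt m)\Delta$ from $\pi(Q)$.

Take the largest $j\le J$ with $r_j\ge\rho$, so $r_j=O(\sqrt m)\Delta$. Since $gg^*\in\mathcal M_{3T}$, Lemma 3(c) gives a grid pose within $\eta r_j\le\Delta/s$ of $Q^*$. This pose comes from $V_j$. Its distance from $\pi(P)$ is at most $\bar D_K(P,Q)+\beta+\Delta/s$. ∎

**Sketching in few bits.** In the problem $\mathrm{Gap}(r,c)$, Alice holds $P\subset\Lambda_R$ and Bob holds $Q\subset\Lambda_R$. Using shared randomness, they must distinguish $\bar D_K(P,Q)\le r$ (*near*) from $\bar D_K(P,Q)>cr$ (*far*), with error at most $1/3$.

We use a standard fact [9, 15]. For Euclidean distance in any dimension and any fixed gap greater than $1$, the analogous problem is solved with error $\xi$ by one message of $O(\log(1/\xi))$ bits. By a union bound, $O(\log 2L)$ bits let Bob compare Alice's vector with $L$ vectors of his own.

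**Theorem 9.** *For $c\ge2$ and $r\ge\alpha$, $\mathrm{Gap}(r,c)$ is solved by one message of $O(1+\log s/c^2)$ bits.*

*Proof.* For $c<20$, apply Theorem 8 with $\varepsilon=1/10$ and additive error $\alpha/10$. The fact above, applied to the feature vectors $z$, uses $O(\log s)$ bits.

Now let $c\ge20$, and assume Lemma 6(a) and (b). Put
$$\sigma=\frac{cr}{20\sqrt m},\qquad \tau=\frac{3r}{\sigma}=\frac{60\sqrt m}c,\qquad L=e^{\tau^2/2+3\tau}.$$
Let $p$ and $q$ be the densities of $\mu_P$ and $\mu_Q$ convolved with $N(0,\sigma^2\mathrm{Id})$. Let $\Omega$ be the $cr/4$-neighborhood of $f_Q(\mathcal M_T)$.

The players share a unit-rate Poisson process of points $(y,u,t)\in\mathbb R^m\times\mathbb R_+\times\mathbb R_+$. Each point carries an independent random label of $\lceil\log_2(500L)\rceil=O(1+m/c^2)$ bits.

Alice takes the point of least $t$ with $u\le p(y)$ and sends its label. Her pair $(y,u)$ is uniform under the graph of $p$, and her $t$ is at most $5$ with probability above $0.99$. Bob's *candidates* are the points with $y\in\Omega$, $u\le Lq(y)$ and $t\le5$. He answers "near" if some candidate has Alice's label.

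The Gaussian noise in Alice's $y$ has norm at most $2\sigma\sqrt m=cr/10$, except with probability $e^{-m/2}$.

In the far case, Lemma 5 then puts $y$ outside $\Omega$. Bob has at most $5L$ candidates in expectation, so a false match has probability at most $0.01$.

In the near case, $\mu_P$ and $\mu_Q$ are $3r$-close. So $y\in\Omega$ except with probability $e^{-m/2}+O(s^{-4})$. It remains to bound
$$\Pr[u>Lq(y)]=\int(p-Lq)_+.$$
This functional is jointly convex in $(p,q)$. Up to $O(s^{-4})$, it is therefore bounded by its largest value on two of our Gaussians whose means are within $3r$. Their log-likelihood ratio has law $N(\tau_0^2/2,\tau_0^2)$ for some $\tau_0\le\tau$, and exceeds $\ln L$ with probability below $0.01$. Thus Alice's point is a candidate with probability above $0.9$. ∎

## 4 Lower Bounds for the Aligned Kernel Distance

Here again $s=R+\log_2(1/\alpha)$, and we use Section 2 with parameter $\lceil s\rceil$.

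**Theorem 10.** *Let $d\ge2$, $1\le R\le1/\alpha$ and $c\ge1$. For some $r\ge\alpha$, every protocol for $\mathrm{Gap}(r,c)$, with any number of rounds, uses $\Omega(\log s/c^2)-O(1)$ bits.*

*Proof.* We may assume that $s$ is large and $c^2\le\log s$. The hard shapes are small ripples on a circle.

*The circle.* Let $M=\lfloor s^{1/4}\rfloor$. Take a circle about the origin of radius $\rho=M$ if $R\ge s/2$, and of radius $\rho=1$ otherwise. For points at angle $\varphi$ apart, the kernel equals
$$\exp(\rho^2e^{i\varphi}-\rho^2)\exp(\rho^2e^{-i\varphi}-\rho^2).$$
Its Fourier coefficient at frequency $a\ge0$ is $\lambda_a=\sum_lp(l)p(l+a)$, where $p$ is the Poisson distribution of mean $\rho^2$.

Let $1\le a\le M$. If $\rho=M$, the term $l=M^2$ gives $\lambda_a\ge1/(25M^2)$, while $\alpha\le1/R\le2/s$. If $\rho=1$, the term $l=0$ gives $\lambda_a\ge e^{-2}M^{-M}$, while $\alpha\le2^{-s/2}$. In both cases
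$$\sqrt{\lambda_a}\ge\alpha\sqrt s.\tag{4}$$

*The frequencies.* Let $n=\lceil C_0\ln s\rceil$, for a constant $C_0$ fixed below. We claim that there are $a\in\{1,\dots,M\}^n$ and $\omega=\Omega(\log s)$ such that
$$y\in\mathbb Z^n\setminus\{0\},\quad\langle a,y\rangle=0\quad\Longrightarrow\quad\|y\|^2>\omega.\tag{5}$$
For $t\ge1$, the number of integer vectors with $\|y\|^2\le\omega$ is at most $e^{t\omega}(1+3e^{-t})^n$. Choose a constant $t$ with $3ne^{-t}\le\frac14\ln M$, and put $\omega=\ln M/(4t)$. The count is then at most $\sqrt M$.

For uniformly random $a$, each nonzero $y$ is orthogonal to $a$ with probability at most $1/M$. This proves the claim. Since $\omega\ge2$, the $a_i$ are distinct.

*The shapes.* Put $\tau=\alpha\sqrt s/n$ and $\zeta=\tau\sqrt n$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^n$, let $\chi_\theta$ be the probability measure on the circle with density
$$1+\tau\sum_{i=1}^n\lambda_{a_i}^{-1/2}\cos(a_i\varphi+\theta_i)$$
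relative to the uniform distribution. The density is nonnegative by (4). Extending $\Phi$ to measures by integration, orthogonality gives
$$D_K^2(\chi_\theta,\chi_{\theta'})=\tau^2\sum_i\big(1-\cos(\theta_i-\theta_i')\big).\tag{6}$$

Choose a finite point set $P_\theta$ within kernel distance $\alpha$ of $\chi_\theta$. For example, cut the torus into small cubes and use one large sample for each cube. Note that $\zeta\le1$ and $\alpha=\zeta\sqrt{n/s}$. Set $r=\zeta/(10c)$, so that $r\ge4\alpha$.

*Far inputs.* Let $\theta,\theta'$ be independent and uniform. Fix $Q=P_{\theta'}$, and suppose that $\bar D_K(P_\theta,Q)\le cr=\zeta/10$. Lemma 4 gives a pose $g^*Q$ within $\zeta/10+\beta$ of $P_\theta$. By (6), this pose is within $2\zeta$ of $Q$.

Choose $j\le J$ with $2\zeta\le r_j\le4\zeta$. By Lemma 3(b) and (c), $g^*Q$ is within $\eta r_j$ of one of $s^{C_1}$ grid poses. These poses do not depend on $\theta$, and $C_1$ depends only on $d$. Thus $\Phi(\chi_\theta)$ lies in one of $s^{C_1}$ fixed balls of radius $\zeta/8$.

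By (6), two parameters $\theta,\theta^0$ in the same ball satisfy $\sum_i\cos(\theta_i-\theta_i^0)\ge15n/16$. Hoeffding's inequality bounds the probability of each ball by $e^{-n/3}$. With $C_0=3(C_1+1)$, the pair is far with probability at least $1-1/s$.

*Near inputs.* Let $\theta$ be uniform, and put
$$\theta'=\theta+\varphi a+\sigma Z,\qquad\sigma=\frac1{20c},$$
where $\varphi$ is a uniform angle and $Z$ is a standard Gaussian vector. The measure $\chi_{\theta+\varphi a}$ is a rotation of $\chi_\theta$. With probability at least $0.99$ we have $\|Z\|^2\le2n$. In that case (6) gives $\bar D_K(P_\theta,P_{\theta'})\le\sigma\zeta+2\alpha\le r$.

*Indistinguishability.* Under the near distribution,
$$\mathbf E\big[e^{i\langle y,\theta'\rangle}\mid\theta\big]=\mathbf 1[\langle a,y\rangle=0]\;e^{-\sigma^2\|y\|^2/2}\,e^{i\langle y,\theta\rangle}.$$
By (5), this conditional expectation has norm at most $e^{-\sigma^2\omega/2}$ on mean-zero functions in $L^2$. So the near and far probabilities of a rectangle $U\times V$ differ by at most $e^{-\sigma^2\omega/2}\sqrt{|U||V|}$, where $|\cdot|$ is normalized volume.

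A correct protocol has acceptance probabilities differing by at least $0.3$ on the two distributions. The same then holds for some fixing of its randomness. If it uses $\ell$ bits, including the answer, it partitions the inputs into at most $2^\ell$ rectangles. Their volumes sum to $1$, so Cauchy–Schwarz gives
$$0.3\le2^{\ell/2}e^{-\omega/(800c^2)}.$$
Since $\omega=\Omega(\log s)$, the theorem follows. ∎

**Corollary 11.** *Let $d\ge2$, $1\le R\le1/\alpha$ and $c\ge1$. Suppose a random sketch assigns each point set $P\subset\Lambda_R$ a Euclidean vector $F(P)$ and a list $\mathcal F(P)$ of at most $L$ vectors. Suppose that for each pair, with probability at least $9/10$,*
$$\bar D_K(P,Q)-\alpha\le\min_{v\in\mathcal F(Q)}\|F(P)-v\|\le c\,\bar D_K(P,Q)+\alpha.$$
*Then $c^2\log(2L)=\Omega(\log s)$.*

*Proof.* Let $r\ge\alpha$. The minimum is at most $2cr$ when $\bar D_K\le r$, and exceeds $4cr$ when $\bar D_K>5cr$. So the Euclidean protocol solves $\mathrm{Gap}(r,5c)$ with $O(\log2L)$ bits. Apply Theorem 10. ∎

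Taking $L=1$ shows that the distortion in Theorem 7 is optimal, even among sketches that do not choose a pose. Taking $c=2$ shows that the list in Theorem 8 must have size $s^{\Omega(1)}$.

## 5 Extensions and Data Analysis Implications

All the poses we produce lie in $\Lambda_{4T}$, so their vectors $z(\cdot)$ represent kernel distances within $\beta$. A further random projection reduces the dimension to $O(1)$ for Theorem 7, and to $O(\varepsilon^{-2}\log(s/\varepsilon))$ for Theorem 8. The bound on the domain is really a bound on diameter, since each input can first be translated to contain the origin.

### 5.1 Computing an Alignment

Theorem 8 returns a motion attaining $(1+\varepsilon)\bar D_K(P,Q)+\alpha$ in time $(|P|+|Q|)(s/\varepsilon)^{O(1)}$. For $R=\operatorname{polylog}(1/\alpha)$ and constant $\varepsilon$, the dependence on $1/\alpha$ is polylogarithmic, where the additive method of [12] is polynomial. The exponent in our bound depends on $d$, and we have not tried to optimize it.

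### 5.2 Near Neighbor Search for Shapes in Unknown Poses

For fixed $c>1$, Andoni and Razenshteyn [2] solve the $c$-approximate near neighbor problem on $N$ points in $\mathbb R^D$ with query time $D\,N^{\rho+o(1)}$ and space $N^{1+\rho+o(1)}+O(DN)$, where $\rho=1/(2c^2-1)$. The same exponent holds for the aligned kernel distance.

**Corollary 12.** *Fix $c>1$. Let $0<r,\varepsilon<1$ and $s=R+\log(1/r)+1/\varepsilon$. Any $N$ point sets in $\Lambda_R$ can be stored in space $N^{1+\rho+o(1)}s^{O(1)}$ with the following guarantee. If a query $Q\subset\Lambda_R$ is within aligned distance $r$ of a stored set, then with probability at least $4/5$ the structure returns a set within aligned distance $(1+3\varepsilon)cr$. The query time is $(|Q|+N^{\rho+o(1)})s^{O(1)}$.*

*Proof.* Apply Theorem 8 with $\alpha=\varepsilon r/2$. Store the vectors $z(\pi(P_i))$ in the structure of [2], with radius $(1+2\varepsilon)r$ and success probability amplified to $0.99$. Query it with $z(Q')$ for every $Q'\in\mathcal L(Q)$, and check the distance of each answer.

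With probability $9/10$, one of these queries has a stored vector within the radius. Any answer that passes the check has aligned distance at most $(1+2\varepsilon)cr+\beta$, because poses never underestimate $\bar D_K$. ∎
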